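\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\best}{\operatorname{best}}
\newcommand{\worst}{\operatorname{worst}}

\title{\LARGE \bf Learning and Selecting Stable Matches in Decentralized Markets with Temporary Absences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proposers who do not know their own preferences can learn their optimal stable match, provided that they occasionally step out of the market. In practice, agents on both sides step out. Which stable match is selected then? We answer this question exactly for markets that restabilize through chains of offers. The long-run probability that an agent does at least as well as a given partner is a ratio of absence rates, computable in polynomial time. The formula holds in every one-to-one market, including roommate markets, where there is no lattice of stable matches and an absence may leave no stable match at all. For two-sided markets, we give a completely uncoupled learning rule that attains this distribution to any desired accuracy, and we show that the distribution is the proposers' exact worst case over all orders of best responses. Although the probability of every pair is explicit, computing the probability of the proposer-optimal stable match itself is \#P-hard.
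\end{abstract}

\section{Introduction}

Does it matter who takes time off? Consider an online labor market that has settled at a stable match \cite{gs}. A worker goes offline, the abandoned firm hires someone else's worker, and a chain of offers runs through the market. When the worker returns, a second chain follows. The participants and their preferences are now as before, but the match may not be.

Shah, Ferguson, and Marden \cite{sfm} put this effect to use. In their learning rule, \textit{proposers} occasionally choose to be single, while \textit{acceptors} are always available. Each withdrawal can only move the market up the lattice of stable matches, so the proposer-optimal stable match (POSM) is selected. In a sequel \cite{sfm2}, acceptors who follow a suitable active policy obtain the opposite extreme. Neither result says what happens when agents on both sides withdraw.

Other work on selection gives limited quantitative guidance. Under uniform mistakes, every stable match is stochastically stable \cite{jw,kkw}, while other mistake models exclude some \cite{ns}. Random blocking can lead from a small perturbation to any stable match under mild conditions \cite{rudov}, and its selection probabilities have been computed by solving a Markov chain on all matches \cite{bn}. When agents arrive in random order \cite{ma}, even deciding whether a given stable match can result is NP-complete \cite{cheng}. Recent learning algorithms for changing populations fix their target in advance: they recompute the POSM after proposers arrive or depart \cite{cgz}, or bound regret against an extreme stable match \cite{uy}.

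In this paper, we determine the \textbf{long-run probability of every pair} under temporary absences, with no restriction on preferences and even without two sides. We also design a \textbf{completely uncoupled learning rule} that realizes these probabilities in two-sided markets, and we prove that the probabilities of whole matches are intractable. We know of no published decentralized process that randomizes over more than the extreme stable matches and has such a formula.

The closest earlier results concern a single change of population. Blum, Roth, and Rothblum \cite{brr} show that an agent who changes partners during restabilization receives its best or worst stable partner in the new market. Bir\'o, Cechl\'arov\'a, and Fleiner \cite{bcf} extend this to roommates, using the procedure of Tan and Hsueh \cite{th}. We build on these results to express repeated absences as a walk of the kind studied by Brown and Diaconis \cite{bd}. Section \ref{sec:model} presents the model and Section \ref{sec:results} the results. Sections \ref{sec:rule} and \ref{sec:example} give the learning rule and an example, and Section \ref{sec:proofs} contains the proofs.

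\section{Model}\label{sec:model}

\subsection{Market Model}

A \textit{market} consists of a finite set $\mathbf V$ of agents and a set of acceptable pairs. Each agent $v$ has a strict ordering $\succ_v$ of its acceptable partners and ranks being single, written $\emptyset$, last. We write $\mu(v)$ for the partner of $v$ in a match $\mu$. An acceptable pair $\{u,v\}$ \textit{blocks} $\mu$ if $u\succ_v\mu(v)$ and $v\succ_u\mu(u)$, and $\mu$ is \textit{stable} if no pair blocks it.

A \textit{two-sided market} has proposers $\mathbf P=\{P_1,\dots,P_n\}$ and acceptors $\mathbf A=\{A_1,\dots,A_m\}$, and its acceptable pairs are all the proposer-acceptor pairs. We write $\mu\leqslant\nu$ if every proposer weakly prefers $\nu$. The stable matches have a least element and a greatest element, the POSM $\mu^*$.

Other markets may have no stable match, so we use Tan's relaxation \cite{tan}. A \textit{stable outcome}, also called a reduced stable partition, is a permutation $\mu$ of the agents that no pair blocks and whose cycles are of three kinds:
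\begin{itemize}
\item fixed points, which represent single agents;
\item acceptable pairs;
\item \textit{rings}, which have odd length at least three, with acceptable neighbors and $\mu^{-1}(v)\succ_v\mu(v)$ for every member $v$.
\end{itemize}
We call $\mu(v)$ the partner of $v$ in all cases. If the market has a stable match, then its stable outcomes are exactly its stable matches (Lemma \ref{lem:tan}). Readers interested only in two-sided markets may therefore ignore rings.

\subsection{Absence Model}

The set $S\subseteq\mathbf V$ of agents who are present changes by one entry or exit at a time. After each change, the market is \textit{repaired} by the following chain of offers \cite{brr,th}.

An entrant is initially \textit{free}, as is the former partner of a paired agent who exits. A free agent $a$ \textit{chooses} its favorite among the present agents who prefer $a$ to their partners. If there is none, $a$ stays single and the repair ends. Otherwise $a$ pairs with the chosen agent $b$. If $b$ was in a pair, its former partner becomes free, and if not, the repair ends. When a member of a ring exits or is chosen, the other members pair off consecutively and the repair ends. The exit of a single agent requires no repair.

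A chain that never ends eventually circles one odd set of agents, which is then installed as a ring (Lemma \ref{lem:repair}). In two-sided markets, the repairs are the usual rejection and vacancy chains.

An \textit{episode} is a finite sequence of exits and entries that begins and ends with everyone present. In the simplest episode one agent leaves and returns, but absences may also overlap. Episodes are drawn independently from a distribution $w$ with finite support. Starting from a stable outcome $\mu^0$, we let $\mu^k$ denote the outcome after $k$ episodes.

\section{Learning Model and Main Results}\label{sec:results}

For two-sided markets, we use the repeated game of \cite{sfm}. At timestep $t$, each proposer $P_i$ selects $a_i^t\in\mathbf A\cup\{\emptyset\}$, and each acceptor accepts its favorite proposal. The utility $u_i^t$ is a value $O_{P_i}(a_i^t)\in(0,1]$ consistent with $\succ_{P_i}$ if $P_i$ is accepted, and is zero otherwise. An absent proposer plays $\emptyset$, and an absent acceptor rejects everyone. Absences are not announced and are independent of play. A learning rule $\Gamma$ is \textit{completely uncoupled} if a present proposer draws its action from a distribution
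\begin{equation}\label{eq:rule}
p_i^t=\Gamma(a_i^1,u_i^1,\dots,a_i^{t-1},u_i^{t-1};\mathbf A\cup\{\emptyset\}).
\end{equation}
Our question is the following.

\smallskip
\emph{When any agent may be temporarily absent, which stable matches are selected, with what probabilities, and can proposers who do not know their preferences learn them?}
\smallskip

A \textit{claim} $c=(v,u)$ is the statement $\mu(v)\succeq_v u$. It is \textit{contested} if it holds in some stable outcomes of the full market and fails in others. An episode \textit{grants} $c$ if $c$ holds afterwards from every starting outcome, and \textit{denies} $c$ if $c$ fails afterwards from every starting outcome. Let $\alpha_c$ and $\beta_c$ be the probabilities of these two kinds of episodes.

We assume throughout that $\alpha_c+\beta_c>0$ for every contested claim. This holds if every agent, or every agent on one side of a two-sided market, is absent with positive probability.

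\begin{theorem}\label{thm:law}
In every market, two-sided or not, the distribution of $\mu^k$ converges to a limit $\pi$ that does not depend on $\mu^0$. For every contested claim $c=(v,u)$,
\begin{equation}\label{eq:law}
\pi\big(\mu(v)\succeq_v u\big)=\frac{\alpha_c}{\alpha_c+\beta_c}.
\end{equation}
The contested claims and the numbers $\alpha_c,\beta_c$ can be computed from the market and $w$ in polynomial time.
\end{theorem}

Subtracting the probabilities of consecutive claims gives the probability of every pair. The formula is especially concrete in a two-sided market where each episode is the absence of one agent $z$. The episode grants a contested claim $(v,u)$ if $z=v$, or if the claim holds in every stable match of the market without $z$. It denies the claim if $z\neq v$ and the claim holds in no such match. Two runs of the Gale-Shapley algorithm per absentee thus determine all the rates.

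Our second result shows that proposers can learn this selection. We say that episodes are \textit{$(K,H)$-spaced} if the $k$th episode occupies timesteps $(k-1)H+1,\dots,kH$, and its changes are at least $K$ timesteps away from one another and from both ends of that period.

\begin{theorem}\label{thm:learn}
Consider a two-sided market, a distribution $w$, and a probability $p<1$. There is a constant $C$ such that, for every $H\geq2$, some rule of the form \eqref{eq:rule} has the following property. If every proposer follows it and episodes are $(C\log H,H)$-spaced, then for all sufficiently large $k$, the match played at timestep $kH$ equals $\mu^k$ with probability at least $p$.
\end{theorem}

Suppose that agents are absent one at a time. If only proposers are absent, then $\pi$ is concentrated on $\mu^*$, which is the selection found in \cite{sfm}. If only acceptors are absent, then $\pi$ is concentrated on the acceptor-optimal stable match. Unlike in \cite{sfm2}, the acceptors need no learning policy to obtain it.

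The rule of \cite{sfm} restabilizes the market through the two-phase best response dynamics of \cite{ack}, which can differ from the chain of offers. The formula still gives a guarantee for those dynamics.

\begin{corollary}\label{cor:br}
In a two-sided market, suppose that after each change the proposers play best responses one at a time, in any order that ends at a stable match. From the same start and the same episodes, the match $\lambda^k$ after $k$ episodes satisfies $\lambda^k\geqslant\mu^k$, and some order gives equality. Hence \eqref{eq:law} is the exact worst-case long-run probability of each proposer's claim.
\end{corollary}

In large random markets, absences on both sides make the match alternate between the extremes.

\begin{corollary}\label{cor:random}
Let $n=m$ and draw all preference orderings independently and uniformly. Let each episode be the absence of one agent, drawn from a distribution with full support that does not depend on the preferences and gives the proposers total probability $\rho$. Fix $\delta>0$ and draw $\mu$ from $\pi$. With probability at least $\rho-o(1)$, all but $\delta n$ proposers have their best stable partner. With probability at least $1-\rho-o(1)$, all but $\delta n$ acceptors do.
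\end{corollary}

Finally, the tractability in Theorem \ref{thm:law} does not extend from pairs to whole matches.

\begin{theorem}\label{thm:hard}
Computing $\pi(\mu^*)$ is \#P-hard, even in two-sided markets where each episode is the absence of one agent.
\end{theorem}

\section{Description of Learning Rule}\label{sec:rule}

The rule has an experimentation rate $\epsilon$ and a waiting time $L$. For each acceptor $A$, a proposer stores an \textit{estimate} $\hat u(A)$, initially $2$, and a \textit{timer} $\tau(A)$, initially $0$. It ranks the acceptors by their estimates, breaking ties by index and placing $\emptyset$ last. Its \textit{baseline action} is the highest ranked acceptor whose timer is zero, or $\emptyset$ if there is none. A proposer runs Algorithm \ref{alg:act} whenever it is present and Algorithm \ref{alg:upd} at every timestep.

\begin{algorithm}
\caption{Action selection rule}\label{alg:act}
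\begin{algorithmic}
\Require $\hat u$, $\tau$, $\epsilon$
\State with probability $1-\epsilon$, play the baseline action
\State otherwise, draw $a\in\mathbf A\cup\{\emptyset\}$ uniformly; play $a$ if it ranks above the baseline action, and play $\emptyset$ if it does not
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{State update rule}\label{alg:upd}
\begin{algorithmic}
\Require $\hat u$, $\tau$, $L$, action $a$, utility $u$
\State decrease every positive timer by one
\If{$u>0$}
\State $\hat u(a)=u$
\ElsIf{$a\neq\emptyset$}
\State $\tau(a)=L$
\EndIf
\end{algorithmic}
\end{algorithm}

In words, a proposer usually goes to the best acceptor who has not rejected it in the last $L$ timesteps, and occasionally tries a better one. The waiting time decides who fills a vacancy. Several proposers may try a vacant acceptor, but with high probability only the one whom the acceptor likes best avoids rejection for $L$ timesteps. The acceptor thus obtains its favorite interested proposer without ever making an offer.

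\section{Example}\label{sec:example}

Consider the market
\begin{align*}
P_1&:A_1\succ A_2\succ A_3, & A_1&:P_2\succ P_3\succ P_1,\\
P_2&:A_2\succ A_1\succ A_3, & A_2&:P_1\succ P_2\succ P_3,\\
P_3&:A_3\succ A_1\succ A_2, & A_3&:P_3\succ P_1\succ P_2.
\end{align*}
It has two stable matches, both containing $(P_3,A_3)$, and the claim $(P_1,A_1)$ holds only in $\mu^*$. An absence of $P_1$ or $P_2$ grants this claim, an absence of any acceptor denies it, and an absence of $P_3$ has no effect on it. With a uniformly random absentee, $\pi(\mu^*)=2/5$.

The role of $A_3$ is instructive, since it has the same partner in both stable matches. When it leaves $\mu^*$, $P_3$ displaces $P_1$, who displaces $P_2$, who displaces $P_3$. When it returns, only $P_3$ wants to move. An outage of a bystander therefore destroys the POSM under every order of best responses.

The order does matter after an absence of $A_1$ or $A_2$. The two-phase dynamics let the matched proposer move first, which leads to $\mu^*$. They therefore select $\mu^*$ with probability $4/5$, so the inequality in Corollary \ref{cor:br} can be strict.

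\section{Conclusion}

We have shown that temporary absences select a lottery over stable matches in which every contested claim is settled by a ratio of absence rates. The formula requires no lattice, and in two-sided markets the lottery can be learned from payoffs alone. Our learning result requires time for the market to settle between changes, and it does not cover roommate markets. For the dynamics underlying \cite{sfm}, we obtain a lower bound rather than the exact distribution. These three extensions remain open.

\section{Proofs of Theorems}\label{sec:proofs}

Section \ref{sub:matching} analyzes a single repair. The remaining subsections prove the three theorems in turn.

\subsection{Matching theory}\label{sub:matching}

\begin{lemma}[Tan, 1991 \cite{tan}]\label{lem:tan}
Every market has a stable outcome. All of its stable outcomes have the same rings and the same single agents.
\end{lemma}

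Let $\best_S(v)$ and $\worst_S(v)$ be the best and worst values of $\nu(v)$ over the stable outcomes $\nu$ of the market on $S$. The next two lemmas adapt results of \cite{brr,bcf,th}. We prove them in full because we need every new partner, including those in a broken ring, to depend on that agent's old partner alone. The counting identity below comes from the linear programming approach to stability \cite{ar}.

\begin{lemma}\label{lem:choice}
Let $\lambda$ be a stable outcome on $S\setminus\{a\}$. If the free agent $a$ chooses $b$, where $b=\emptyset$ if it stays single, then $b\succeq_a\best_S(a)$.
\end{lemma}

\begin{proof}
Suppose that $\nu(a)\succ_a b$ for a stable outcome $\nu$ on $S$. Extend $\lambda$ by making $a$ single. Let $x_e$ be $1$ if $e$ is a pair of $\lambda$, $1/2$ if $e$ joins neighbors on a ring of $\lambda$, and $0$ otherwise. Let $x(v)=\sum_{e\ni v}x_e\in\{0,1\}$, and for an acceptable pair $e=\{u,v\}$ put
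\[
D_x(e)=x_e+\sum_{z\succ_u v}x_{\{u,z\}}+\sum_{z\succ_v u}x_{\{v,z\}}.
\]
Define $y$ and $D_y$ from $\nu$ in the same way. Expanding the products $x(v)y(v)$ gives
\begin{equation}\label{eq:count}
\sum_e x_eD_y(e)+\sum_e y_eD_x(e)=\sum_v x(v)y(v).
\end{equation}

If $e$ does not block $\lambda$, then one of its members has all its weight on $e$ or better pairs, so $D_x(e)\geq1$. Likewise, $D_y(e)\geq1$ for every $e$. Only pairs containing $a$ can block $\lambda$. Those with $y_e>0$ do not, since $a$ prefers both $\nu(a)$ and $\nu^{-1}(a)$ to its choice. The left side of \eqref{eq:count} is therefore at least $\sum_v(x(v)+y(v))/2$. But $x(v)y(v)\leq(x(v)+y(v))/2$ for all $v$, with strict inequality at $a$, which is a contradiction.
\end{proof}

A \textit{clamp} on an agent's preference list is a map $u\mapsto\operatorname{median}(l,u,h)$ with $l\preceq h$. Constant maps are clamps.

\begin{lemma}\label{lem:repair}
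Let one entry or exit change $S$ to $S'$. The repair turns each stable outcome $\mu$ on $S$ into a stable outcome $R(\mu)$ on $S'$. An entrant $v$ receives $\best_{S'}(v)$. For every other $v\in S'$, the new partner is the image of $\mu(v)$ under a clamp that depends only on $S$, $S'$, and $v$. If $v$ is not on a ring of $S$, then
\begin{equation}\label{eq:clamp}
R(\mu)(v)=\operatorname{median}\big(\worst_{S'}(v),\mu(v),\best_{S'}(v)\big).
\end{equation}
\end{lemma}

\begin{proof}
Whenever $a$ is free, the current outcome is stable on $S'\setminus\{a\}$. Indeed, a chooser takes its best willing partner, the chosen agent improves, and no member of a broken ring loses. For the same reasons, a repair that ends does so at a stable outcome.

We use three facts, each valid for every stable outcome $\nu$ on $S'$.
\begin{enumerate}
\item[(a)] A free agent $a$ chooses $\nu(a)$ or better.
\item[(b)] If $a$ chooses an agent $b$, then either $a\preceq_b\nu(b)$, or $a$ is on a ring of $\nu$ and $b=\nu(a)$.
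\item[(c)] A freed agent chooses something strictly worse than the partner it lost.
\end{enumerate}
Fact (a) is Lemma \ref{lem:choice}, and (b) follows from (a) and the stability of $\nu$. For (c), suppose that $v$ loses $b$ to $a$. Then $b$ is unwilling to take $v$ back. Any agent other than $a$ whom $v$ prefers to $b$ was unwilling before, by stability, and remains so. If $v$ prefers $a$ to $b$, then $a$ could have chosen $v$ and preferred $b$, so $a$ is also unwilling. If $v$ is freed by an exit, (c) follows directly from the stability of $\mu$.

\textit{Endless chains.} Fix $\nu$. Once an agent $b$ has $\nu(b)$ or better, all its later partners are at least that good, by (a). Until then it can only improve, because (a) and (c) prevent it from being freed. Hence the first alternative of (b) occurs finitely often.

In an endless chain, every sufficiently late step therefore pairs a ring member $a$ with $b=\nu(a)$ and breaks a pair $\{b,d\}$ that was formed in the same way. By (a) and (c), $b\neq\nu(d)$, so $d=\nu(b)$. The free agents are thus $a,\nu^2(a),\nu^4(a),\dots$. They run through a whole ring $Q$ of $\nu$, because its length is odd, while the agents outside $Q$ keep their partners.

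Installing $Q$ gives a stable outcome. No pair inside $Q$ blocks, since $\nu$ is stable. No pair outside $Q$ blocks, by the first paragraph. No mixed pair blocks, since each $v\in Q$ chose $\nu(v)$ when it was free.

\textit{Agents on rings of $S'$.} Their partners are constant by Lemma \ref{lem:tan}, and they equal both $\best_{S'}$ and $\worst_{S'}$.

\textit{Agents on no ring of $S$ or $S'$.} Once such an agent $v$ has chosen, it has $\best_{S'}(v)$ or better, so by (b) it is never chosen afterwards. Once it has been chosen, it has $\worst_{S'}(v)$ or worse, so by (a) and (c) it is never freed. Since the final outcome is stable, there are three cases.
\begin{itemize}
\item If $v$ chooses, it ends with $\best_{S'}(v)$. Unless it is the entrant, it started with someone better, by (c).
\item If $v$ is chosen, it ends with $\worst_{S'}(v)$ and started with something worse.
\item Otherwise $v$ keeps $\mu(v)$, which must lie between these two partners.
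\end{itemize}
This proves \eqref{eq:clamp} and the statement about entrants.

\textit{Agents on a broken ring.} We show that their new partners do not depend on $\mu$. By Lemma \ref{lem:tan}, the same ring is broken from every start. Write it as $v_0,\dots,v_{s-1}$, with $\mu(v_i)=v_{i-1}$ modulo $s$. If it contains the exiting agent, the new pairs are determined.

Otherwise some member $v_j$ is chosen. By (b), it receives $\worst_{S'}(v_j)$, so $\worst_{S'}(v_j)\succ_{v_j}v_{j-1}$. It remains to show that $j$ is the same from every start. Suppose that $v_0$ is chosen from one start and $v_j$ from another, where $0<j<s$. The first outcome contains the pairs $\{v_1,v_2\},\{v_3,v_4\},\dots$. It cannot pair $v_j$ with $v_{j-1}$, so $j$ is odd. By symmetry $s-j$ is odd, which contradicts the oddness of $s$.
\end{proof}

In a two-sided market, we assign each absent proposer a symbol $\top$ that ranks above all acceptors, so that $\leqslant$ compares matches across populations. Call a change \textit{favorable} if a proposer exits or an acceptor enters, and \textit{unfavorable} otherwise. After a favorable change only acceptors are free, so $R(\mu)\geqslant\mu$. After an unfavorable change only proposers are free, so $R(\mu)\leqslant\mu$ by (c). Together with Lemma \ref{lem:repair}, this gives the following description, which is due in substance to \cite{brr}.

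\begin{lemma}\label{lem:two}
In a two-sided market, $R(\mu)$ is the least stable match on $S'$ above $\mu$ after a favorable change, and the greatest stable match on $S'$ below $\mu$ after an unfavorable change.
\end{lemma}

\subsection{Proof of Theorem \ref{thm:law} and its corollaries}

Fix a claim $(v,u)$. A clamp with endpoints $l\preceq_v h$ makes the claim true if $l\succeq_v u$, makes it false if $h\prec_v u$, and otherwise preserves its truth value. An entry of $v$ sets the truth value regardless of the past. These three kinds of operations are closed under composition. By Lemma \ref{lem:repair}, an episode that neither grants nor denies a contested claim therefore leaves it unchanged.

It follows that each contested claim is settled by the last episode that granted or denied it, as in \cite{bd}. Choose $\gamma\in(0,1)$ with $\gamma\leq\alpha_c+\beta_c$ for all contested $c$. The last $r$ episodes settle every contested claim with probability at least
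\begin{equation}\label{eq:settle}
1-|\mathbf V|^2(1-\gamma)^r.
\end{equation}
The claims determine the outcome, so on this event $\mu^k$ is a function of those $r$ episodes alone. Any two runs of length at least $r$ can be coupled to share their last $r$ episodes. The distributions of $\mu^k$ are therefore Cauchy in total variation, and their limit $\pi$ is stationary and independent of $\mu^0$. The probability $\pi_c$ of a contested claim satisfies
\[
\pi_c=\alpha_c+(1-\alpha_c-\beta_c)\pi_c,
\]
which is \eqref{eq:law}.

We next verify the sufficient condition for $\alpha_c+\beta_c>0$. After an absence of $v$, the partner of $v$ never again depends on $\mu^0$. Under that condition, some finite sequence of possible episodes thus erases $\mu^0$ entirely. No contested claim can be left unchanged by all of them.

For the computation, it suffices to find the clamps of Lemma \ref{lem:repair}. A repair takes polynomial time \cite{th}. Inserting the agents of $S$ one at a time, with $v$ last, yields $\best_S(v)$. If $v$ is paired and $b=\best_S(v)$, then stability forces $\worst_S(b)=v$. Thus $\best_S$ is injective on the paired agents, so it permutes them and has inverse $\worst_S$. For the other agents the two maps agree. Finally, one run of a repair gives the constant clamps for a broken ring. \hfill$\square$

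\begin{proof}[Proof of Corollary \ref{cor:br}]
We extend the argument used for Phase 2 in \cite{sfm}. Suppose that the stable matches $\lambda\geqslant\mu$ precede a change. Put $\nu=\mu$ if the change is favorable and $\nu=R(\mu)$ otherwise. Just after the change, every matched proposer has its partner in $\nu$ or better.

While this holds, any present proposer $P$ with $\nu(P)=A$ would be accepted by $A$. Indeed, $A$ is present, and any other proposer holding $A$ prefers it to its own partner in $\nu$, so $A$ prefers $P$ by the stability of $\nu$. Best responses therefore preserve the property, and the final stable match is at least $\nu$. By Lemma \ref{lem:two}, it is at least $R(\mu)$. Induction gives $\lambda^k\geqslant\mu^k$.

For equality, observe that the repair is itself a sequence of best responses. This is immediate when proposers are free. When a free acceptor chooses $P$, it is the only acceptor with whom $P$ blocks.
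\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
In a uniformly random market with $n-1$ agents on one side and $n$ on the other, the fraction of agents with more than one stable partner tends to zero in probability \cite{akl}. By stationarity, we may generate $\mu$ by applying one further episode to a draw from $\pi$.

Suppose that its absentee is a proposer $z$. The exit is favorable, so the market without $z$ has a stable match above $\mu^*$. A proposer $P$ with a unique stable partner in that market therefore has $\mu^*(P)$ or better during the absence. By \eqref{eq:clamp}, it has $\mu^*(P)$ afterwards. The argument for an absent acceptor is symmetric.
\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}}

Put $\eta=(1-p)/4$, $\epsilon=\eta/n$, and $q=\epsilon/(m+1)$. Choose $r\geq1$ so that \eqref{eq:settle} is at least $1-\eta$, and set
\[
L=\big\lceil q^{-2}\log(nmrH/\eta)\big\rceil,\qquad K=(nm+1)L.
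\]
Then $K\leq C\log H$ for a constant $C$ that does not depend on $H$.

Suppose that some acceptor has never accepted $P$. At each timestep with everyone present, $P$ proposes to such an acceptor with probability at least $q$, and all other proposers play $\emptyset$ with probability at least $q^{n-1}$. All estimates are therefore correct after an almost surely finite time. Let $I$ consist of the timesteps of episodes $k-r+1,\dots,k$. For large $k$, the estimates are correct at the start of $I$ with probability at least $1-\eta$. We work on this event.

\textit{Profiles.} A \textit{profile} $x$ for $S$ assigns an element of $\mathbf A\cup\{\emptyset\}$ to each present proposer and $\top$ to each absent one. Proposer $P$ \textit{courts} $A$ if $A\succeq_P x_P$. The pair $(P,A)$ is \textit{shut} at $(x,S)$ if $A$ is absent or is courted by a proposer whom it prefers to $P$. Lowering $x$ or removing acceptors can only shut more pairs.

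For present $P$, let $\Phi_S(x)_P$ be its best acceptor $A$ such that $(P,A)$ is not shut, or $\emptyset$ if there is none. For absent $P$, let it be $\top$. This monotone map is a version of Adachi's operator \cite{adachi}.

The fixed points of $\Phi_S$ are the stable matches on $S$. A stable match is fixed by the definition of stability. Conversely, a fixed point $x$ uses only present acceptors and assigns none twice, so it is a match. If $A$ is present and $A\succ_P x_P$, then $(P,A)$ is shut, so the favorite proposer $P'$ courting $A$ ranks above $P$. The pair $(P',A)$ is not shut, which forces $x_{P'}=A$. Hence $(P,A)$ does not block.

Let $b^t$ be the profile of baseline actions at timestep $t$. We use two properties of windows contained in $I$.
\begin{enumerate}
\item[(i)] If $(P,A)$ is not shut at any of the $L$ timesteps before $t$, then $b^t_P\succeq_P A$.
\item[(ii)] If $P$ courts $A$ and $(P,A)$ is shut at each of the $L$ timesteps before $t$, then $b^t_P\neq A$.
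\end{enumerate}
Property (i) always holds, since proposers only propose to acceptors whom they court. For (ii), each such timestep produces a rejection with conditional probability at least $q^2$. Thus (ii) fails somewhere in $I$ with probability at most $nmrH(1-q^2)^L\leq\eta$. From now on, assume that it holds.

\textit{Between changes.} Suppose that the population is $S$ from timestep $t$ on, and let $x$ be a profile for $S$. We claim that the following hold from timestep $t+nmL$ until the next change.
\begin{enumerate}
\item[(U)] If $\Phi_S(x)\leqslant x$ and $b\leqslant x$ during $t,\dots,t+L-1$, then $b$ is at most the greatest stable match below $x$.
\item[(D)] If $\Phi_S(x)\geqslant x$ and $b\geqslant x$ during $t,\dots,t+L-1$, then $b$ is at least the least stable match above $x$.
\end{enumerate}

For (U), form $x'$ by moving each $P$ with $\Phi_S(x)_P\prec_P x_P$ one position down its list. Whenever $b\leqslant x$, every $A\succ_P x'_P$ is courted by $P$ and $(P,A)$ is shut. By (ii) and induction on time, $b\leqslant x'$ from $t+L$ on. Moreover, $\Phi_S(x')\leqslant\Phi_S(x)\leqslant x'$, and every fixed point below $x$ is below $x'$. We may therefore repeat the argument every $L$ timesteps. There are at most $nm$ strict decreases, which proves (U).

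For (D), property (i) and induction give $b\geqslant\Phi_S(x)$ from $t+L$ on. The iterates of $\Phi_S$ reach the least fixed point above $x$ within $nm$ steps, which proves (D).

Apply (U) to the profile of first choices and (D) to the profile with every entry $\emptyset$. Before the first change in $I$, the baseline profile then spends at least $L$ timesteps between the least and greatest stable matches of the full market.

\textit{Across a change.} Suppose that $S$ changes to $S'$ at timestep $t$, and that $\nu\leqslant b\leqslant\nu'$ during the preceding $L$ timesteps, where $\nu,\nu'$ are stable on $S$. We show that
\begin{equation}\label{eq:sandwich}
R(\nu)\leqslant b\leqslant R(\nu')
\end{equation}
from $t+nmL$ until the next change.

First let the change be favorable. The bound $b\leqslant R(\nu')$ holds before $t$. It persists by (ii), because every pair $(P,A)$ with $A\succ_P R(\nu')(P)$ is shut at $(R(\nu'),S')$, and hence at every lower profile in either population. The bound $b\geqslant\nu$ persists by (i), because no pair of $\nu$ is shut at $(\nu,S)$, or at a higher profile in either population. Let $x$ be $\nu$ with the exiting proposer, if any, assigned $\top$. Then $\Phi_{S'}(x)\geqslant x$, so (D) and Lemma \ref{lem:two} give \eqref{eq:sandwich}.

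Now let the change be unfavorable. The bound $b\geqslant R(\nu)$ holds before $t$. It persists by (i), because no pair of $R(\nu)$ is shut at $(R(\nu),S')$, or at a higher profile in either population. The bound $b\leqslant\nu'$ persists by (ii), because pairs shut at $(\nu',S)$ remain shut. Let $x$ be $\nu'$ with the entering proposer, if any, assigned its first choice. Then $\Phi_{S'}(x)\leqslant x$, so (U) and Lemma \ref{lem:two} give \eqref{eq:sandwich}.

Changes are at least $K$ timesteps apart, so \eqref{eq:sandwich} applies to each in turn. Hence $b^{kH}$ lies between the results of applying the last $r$ episodes to the two extreme stable matches. By \eqref{eq:settle}, both results equal $\mu^k$ except with probability $\eta$. Someone experiments at timestep $kH$ with probability at most $n\epsilon=\eta$. The four exceptional events have total probability at most $4\eta=1-p$. \hfill$\square$

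\subsection{Proof of Theorem \ref{thm:hard}}

We reduce from counting the vertex covers of a simple graph, which is \#P-hard \cite{pb}. Let the vertices be $1,\dots,r$ and the edges be $e_k=\{i_k,j_k\}$ for $k=1,\dots,s$.

We specify only short preference lists. To complete them, give each proposer a private acceptor who ranks it first and is never absent. Place this acceptor directly after the proposer's short list, and append all remaining entries arbitrarily. The stable matches of the two markets then correspond, with private acceptors in place of $\emptyset$.

For $i=0,\dots,r$, create a proposer $X_i$ and an acceptor $Y_i$ who rank each other first. For each edge $e$ and each endpoint $i$, create $P_{e,i}$ and $A_{e,i}$. Let $B_{e,i}=A_{e',i}$ if $e'$ is the preceding edge at $i$, and let $B_{e,i}=Y_i$ if there is none. For $e=\{i,j\}$, in both orientations, set
\[
P_{e,i}:B_{e,i}\succ A_{e,i}\succ A_{e,j},\qquad A_{e,i}:P_{e,j}\succ P_{e,i},
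\]
and add $P_{e,i}$ at the end of the list of $B_{e,i}$. Finally, put $Z_1=X_0$ and $Z_{k+1}=P_{e_k,j_k}$. For $k\leq s$, add $A_{e_k,i_k}$ at the end of the list of $Z_k$, and add $Z_k$ at the top of the list of $A_{e_k,i_k}$.

Call $e$ \textit{high} if $P_{e,i}$ is matched with $A_{e,i}$ for both endpoints, and \textit{low} if these two partners are exchanged. We claim that the stable matches are as follows, with $X_i$ and $Y_i$ paired whenever both are present.
\begin{enumerate}
\item If everyone is present, each edge is high or low, in any combination.
\item If only $X_i$ is absent, where $i\geq1$, then each edge $e=\{i,j\}$ at $i$ has the pairs $(P_{e,i},B_{e,i})$ and $(P_{e,j},A_{e,j})$. The other edges are high or low in any combination.
\item If only $Y_0$ is absent, each edge $e_k$ has the pairs $(Z_k,A_{e_k,i_k})$ and $(P_{e_k,i_k},A_{e_k,j_k})$.
\end{enumerate}
Each listed match is stable, because every present acceptor that a proposer prefers to its partner holds someone of higher rank. To see that there are no others, proceed by induction along the edges. Call $Z_k$ \textit{placed} if it has a partner better than $A_{e_k,i_k}$. The acceptors of $e=e_k$ rank proposers of later edges last, and one of three situations arises.
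\begin{itemize}
\item Both acceptors $B_{e,\cdot}$ hold earlier proposers and $Z_k$ is placed. Stability then forces the two proposers of $e$ to share its two acceptors.
\item The only difference from the first situation is that $B_{e,i}$ holds no earlier proposer. Then $P_{e,i}$ must get $B_{e,i}$ and $P_{e,j}$ must get $A_{e,j}$. This leaves $A_{e,i}$ to the next edge at $i$.
\item The only difference from the first situation is that $Z_k$ is not placed. Then $Z_k$ must get $A_{e,i_k}$ and $P_{e,i_k}$ must get $A_{e,j_k}$, so $Z_{k+1}$ is not placed.
\end{itemize}
This proves the claim. By \eqref{eq:clamp}, an absence of $X_i$ makes the edges at $i$ high and leaves the others unchanged, while an absence of $Y_0$ makes every edge low. The POSM is the match in which every edge is high.

Let the absentee be each of $X_1,\dots,X_r$ with probability $1/(r+\theta)$, and $Y_0$ with probability $\theta/(r+\theta)$. An absence of $Y_0$ settles every claim, so our standing assumption holds. The match is $\mu^*$ exactly when the indices of the proposers who have been absent since the last absence of $Y_0$ form a vertex cover.

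Looking backward in time, these agents first appear in the order of independent exponential clocks, with rate $1$ for each $X_i$ and rate $\theta$ for $Y_0$. Conditioning on the clock $T$ of $Y_0$ and substituting $y=e^{-T}$ gives
\begin{align*}
\pi(\mu^*)&=\theta\int_0^1y^{\theta-1}f(y)\,dy,\\
f(y)&=\sum_{W\text{ a vertex cover}}(1-y)^{|W|}y^{r-|W|}.
\end{align*}
The polynomial $f$ has degree at most $r$. The values of $\pi(\mu^*)/\theta$ for $\theta=1,\dots,r+1$ give a linear system for its coefficients, whose matrix is the nonsingular Hilbert matrix. Solving this system in polynomial time yields $2^rf(1/2)$, the number of vertex covers. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{gs} D. Gale and L. S. Shapley, ``College admissions and the stability of marriage,'' \emph{Amer. Math. Monthly}, vol. 69, 1962.
\bibitem{sfm} V. Shah, B. L. Ferguson, and J. R. Marden, ``Learning optimal stable matches in decentralized markets with unknown preferences,'' in \emph{IEEE Conf. Decision and Control}, 2024. arXiv:2409.04669.
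\bibitem{sfm2} V. Shah, B. L. Ferguson, and J. R. Marden, ``Trial-and-error learning in decentralized matching markets,'' arXiv:2411.02377, 2024.
\bibitem{jw} M. O. Jackson and A. Watts, ``The evolution of social and economic networks,'' \emph{J. Econ. Theory}, vol. 106, 2002.
\bibitem{kkw} B. Klaus, F. Klijn, and M. Walzl, ``Stochastic stability for roommate markets,'' \emph{J. Econ. Theory}, vol. 145, 2010.
\bibitem{ns} J. Newton and R. Sawa, ``A one-shot deviation principle for stability in matching problems,'' \emph{J. Econ. Theory}, vol. 157, 2015.
\bibitem{rudov} K. Rudov, ``Fragile stable matchings,'' arXiv:2403.12183, 2024.
\bibitem{bn} P. Bir\'o and G. Norman, ``Analysis of stochastic matching markets,'' \emph{Int. J. Game Theory}, vol. 42, 2013.
\bibitem{ma} J. Ma, ``On randomized matching mechanisms,'' \emph{Econ. Theory}, vol. 8, 1996.
\bibitem{cheng} C. T. Cheng, ``On the stable matchings that can be reached when the agents go marching in one by one,'' \emph{SIAM J. Discrete Math.}, vol. 30, 2016.
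\bibitem{cgz} J. Chen, M. Gao, and Z. Zhang, ``Decentralized dynamic stable matching,'' arXiv:2610.41912, 2026.
\bibitem{uy} S. Uba and Y. Yamaguchi, ``Regret analysis of sleeping competing bandits,'' arXiv:2603.19700, 2026.
\bibitem{brr} Y. Blum, A. E. Roth, and U. G. Rothblum, ``Vacancy chains and equilibration in senior-level labor markets,'' \emph{J. Econ. Theory}, vol. 76, 1997.
\bibitem{bcf} P. Bir\'o, K. Cechl\'arov\'a, and T. Fleiner, ``The dynamics of stable matchings and half-matchings for the stable marriage and roommates problems,'' \emph{Int. J. Game Theory}, vol. 36, 2008.
\bibitem{th} J. J. M. Tan and Y.-C. Hsueh, ``A generalization of the stable matching problem,'' \emph{Discrete Appl. Math.}, vol. 59, 1995.
\bibitem{bd} K. S. Brown and P. Diaconis, ``Random walks and hyperplane arrangements,'' \emph{Ann. Probab.}, vol. 26, 1998.
\bibitem{tan} J. J. M. Tan, ``A necessary and sufficient condition for the existence of a complete stable matching,'' \emph{J. Algorithms}, vol. 12, 1991.
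\bibitem{ack} H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. R\"oglin, and B. V\"ocking, ``Uncoordinated two-sided matching markets,'' in \emph{ACM Conf. Electronic Commerce}, 2008.
\bibitem{ar} H. G. Abeledo and U. G. Rothblum, ``Stable matchings and linear inequalities,'' \emph{Discrete Appl. Math.}, vol. 54, 1994.
\bibitem{akl} I. Ashlagi, Y. Kanoria, and J. D. Leshno, ``Unbalanced random matching markets: The stark effect of competition,'' \emph{J. Polit. Econ.}, vol. 125, 2017.
\bibitem{adachi} H. Adachi, ``On a characterization of stable matchings,'' \emph{Econ. Lett.}, vol. 68, 2000.
\bibitem{pb} J. S. Provan and M. O. Ball, ``The complexity of counting cuts and of computing the probability that a graph is connected,'' \emph{SIAM J. Comput.}, vol. 12, 1983.
\end{thebibliography}

\end{document}
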